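# The Price of Dividing Two-Valued Data into Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjectivity learning handles inputs with several correct labels by dividing the samples among subjects, each of which predicts with a single-valued function. Its theory offers a lower risk than one function can reach, and a generalization bound in terms of a data dimension. We show that these two guarantees can be incompatible, and we determine the trade-off between them. We use the zero-one loss and, as in the original theory, parameterize the predictions and the division independently. We construct a class of relations of VC dimension two, with at most two labels per input and infinitely many labels in all. On this class, no model with finitely many subjects and distribution-free uniform convergence has worst-case risk below $1/2$, the risk of the best single function. For two-valued classes with $K$ labels and VC dimension at most $d$, where $d\ge8$, we prove that $w$ subjects need data dimension $\Theta(d\log(K/w))$ in the worst case, for $w$ between $2$ and a constant fraction of $K$.

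## Introduction

An input often has more than one correct label, and then no function reproduces the data. Su, Guo and Chen (2019) proposed subjectivity learning for this situation. The learner attributes each sample to a subject and fits one function per subject. Their Theorem 1 gives a *risk gap* in favor of this method when the functions are unrestricted. Their Theorem 6 bounds the generalization error when the functions are restricted, so that a *data dimension* $h_z$ is finite. The balance between $h_z$ and the number of subjects is left to the designer.

The two theorems are useful together only if simple multi-valued data can be divided into simple single-valued pieces. This sounds plausible. With at most two labels per input, one subject can predict the smaller label and another the larger.

Now let the input be a list of $K$ lines in general position in a finite plane. Let the correct labels be the positions of the lines through a hidden point. There are at most two such labels, and the class has VC dimension two. However, "this line contains the point" concerns one line, whereas "this is the first line containing the point" concerns the whole list. We prove that every way of breaking ties has unbounded dimension as $K$ and the plane grow. This holds for any fixed number of subjects, even if they need only explain a small constant fraction of the data.

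We make three contributions, all for the zero-one loss and for classes with at most two labels per input.

(1) **On the risk gap.** For one class of VC dimension two with infinitely many labels, distribution-free uniform convergence forces worst-case risk at least $1/2$ when there are finitely many subjects. This value is attained. No sharper distribution-free analysis of such models can therefore recover the gap.

(2) **On controlling the global risk.** With $K$ labels and VC dimension $d\ge8$, we prove upper and lower bounds linking the risk, the number of subjects and $h_z$. They match up to absolute constants in the last two quantities. In particular, keeping $h_z=O(d)$ can require $\Omega(K)$ subjects.

(3) **On the threshold.** In VC dimension one, four subjects of data dimension at most two always achieve zero risk. The obstruction begins exactly at dimension two.

## Related Work

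Earlier work bears on this question from two directions. The first concerns learning with several labels. Zhang, Jiang and Chen (2021) show that the number of local models must be at least the *conflict rank*, the largest number of labels of an input. For our data this lower bound is two. List learning (Charikar and Pabbaraju 2023) predicts a set of labels without dividing it into functions. Hanneke, Moran and Waknine (2024), building on Alon et al. (2021), obtain impossibility results from classes with no small cover by lists. Our classes are themselves lists of small VC dimension. Hanneke et al. (2026) study the different goal of producing any one correct label.

The second direction concerns the complexity of single-valued rules. The *graph dimension* of a class of functions is the VC dimension of their graphs. It exceeds the Natarajan dimension by at most a factor $O(\log K)$ (Ben-David et al. 1995), and our upper bound uses a similar count. Daniely et al. (2015) study a learnable class of infinite graph dimension. Each function in that class takes at most two values, so two constant subjects cover it.

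The closest precedent that we know is due to Shelah and Simon (2012). They show that adding any tournament to an infinite vector space over $\mathbb F_2$ creates a definable family of infinite VC dimension. Their tie-breaking rule depends only on the pair being compared. Ours may depend on the input and the target, may abstain, and may be spread over many subjects.

To our knowledge, none of these results bounds from below the cost of dividing a list class of small VC dimension into single-valued classes.

## The Framework of Dividing Data into Subjects

This section fixes the data and the models, and then examines the risk gap.

### Problem Statement

Let $X$ and $Y$ be countable sets of inputs and labels, and let $Z=X\times Y$. For a relation $c\subseteq Z$, write $c(x)=\{y:(x,y)\in c\}$. A class $\mathcal C$ of relations is **two-valued** if $|c(x)|\le2$ for all $c\in\mathcal C$ and $x\in X$. Its VC dimension is that of a set system on $Z$. A distribution $F$ on $Z$ is **realizable** if $F(c)=1$ for some $c\in\mathcal C$.

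Realizable data are easy to learn when $\mathcal C$ has finite VC dimension $d$. With high probability, any relation in $\mathcal C$ that contains $l$ samples covers all but $O(d\log l/l)$ of the distribution. Our lower bounds concern the capacity of subjectivity models for such data.

### Subjectivity Models

**Definition 1.** A *model* has a probability space $(T,\nu)$ of subjects and two families of functions, measurable in $\tau\in T$:

- judgments $f(x,\tau;\alpha_g)\in Y\cup\{\bot\}$, where $\bot$ means abstention;
- attributions $h(z,\tau;\alpha_h)\ge0$, with $\int h\,d\nu(\tau)=1$.

As in Su, Guo and Chen (2019), $\alpha=(\alpha_g,\alpha_h)$ ranges over a product $\Lambda_g\times\Lambda_h$. For $z=(x,y)$, put
$$Q(z,\tau,\alpha)=\mathbf 1[f(x,\tau;\alpha_g)\ne y]\;h(z,\tau;\alpha_h),\qquad \bar Q(z,\alpha)=\int Q\,d\nu(\tau).$$
The *global risk* is $R_F(\alpha)=\int\bar Q\,dF$, and $R_F^*=\inf_\alpha R_F(\alpha)$.

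**Definition 2.** The *data dimension* $h_z$ is the supremum over $\tau$ of the VC dimension of the sets $\{z:Q(z,\tau,\alpha)>\beta\}$, as $\alpha$ and $\beta\ge0$ vary. The *effective number of subjects* $w$ is the infimum of $\int b\,d\nu$ over measurable functions $b$ with $h(z,\tau;\alpha_h)\le b(\tau)$ for all $z,\tau,\alpha_h$.

The number $w$ is at most $\sup h$. It is also at most $|T|$ when $T$ is finite; in that case we discard subjects of prior mass zero. Some control of $w$ is necessary. With $K$ labels, one constant subject per label gives $Q\equiv0$ and $w=K$, although nothing has been learned.

**Definition 3.** Let $R_{emp}(\alpha)=\frac1{ml}\sum_{i,j}Q(z_i,\tau_j,\alpha)$, for independent samples $z_1,\dots,z_l\sim F$ and $\tau_1,\dots,\tau_m\sim\nu$. A model *generalizes uniformly* if, for every $\varepsilon>0$, there is a sequence $m,l\to\infty$ along which
$$\sup_{F\text{ realizable}}\Pr\Big\{\sup_\alpha\big(R_F(\alpha)-R_{emp}(\alpha)\big)>\varepsilon\Big\}\to0 .$$

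Any vanishing distribution-free bound on this supremum implies the property, whichever measure of capacity it uses.

### Risk Gap

**Theorem 1.** *There are a two-valued class of VC dimension two, with $Y=\mathbb N$, and a family $\mathcal F$ of realizable distributions with the following properties. Under each $F\in\mathcal F$, every input that occurs has two equally likely labels. Moreover:*

*(a) Every model with finitely many subjects that generalizes uniformly has $\sup_{F\in\mathcal F}R_F^*\ge1/2$. Some such model attains $1/2$.*

*(b) Every model with $w<\infty$ and $h_z<\infty$ has $\sup_{F\in\mathcal F}R_F^*=1$.*

*Proof.* Deferred to the Supplementary Material.

On every $F\in\mathcal F$, the best unrestricted function has risk $1/2$, and two unrestricted subjects have risk zero. Part (a) says that uniform generalization removes this entire gap in the worst case. Under the hypotheses of part (b), no positive accuracy can be guaranteed.

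## The Limits of Subjectivity Learning

We now quantify the obstruction for finitely many labels, and then identify where it begins.

### Trade-off for Global Risk Controlling

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for $Y=[K]$, $K\ge2$.*

*(a) For every $d\ge8$, there is a two-valued class of VC dimension at most $d$ on which every model satisfies*
$$\sup_{F\text{ realizable}}R_F^*\ \ge\ 1-\frac{C\,w\,2^{Ch_z/d}}{K}.$$

*(b) Let $\mathcal C$ be any two-valued class of VC dimension at most $d$, where $d\ge1$. For every integer $1\le r\le K$ and real $w_0\ge1$, there is a model with $2\lceil K/r\rceil$ subjects, $w\le w_0$ and $h_z\le Cd\log(2r)$ such that*
$$\sup_{F\text{ realizable}}R_F^*\ \le\ \max\Big\{0,\ 1-\frac{w_0r}{4K}\Big\}.$$

*Proof.* Deferred to the Supplementary Material.

When $h_z=O(d)$, part (a) limits the worst-case accuracy to $O(w/K)$. Constant subjects, which ignore the input, already reach accuracy $w/K$.

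**Corollary 1.** *There is an absolute constant $C'$ such that the following holds for $d\ge8$ and integers $2\le w\le K/C'$. In the worst case over two-valued classes of VC dimension at most $d$, the least data dimension with which $w$ subjects achieve $R_F^*\le1/2$ for all realizable $F$ is*
$$\Theta\big(d\log(K/w)\big).$$
*The same holds for achieving $R_F^*=0$.*

*Proof.* Rearranging part (a) gives the lower bound. For the upper bound, apply part (b) with $r=\min\{K,\lceil4K/w\rceil\}$ and $w_0=4K/r$. This uses at most $w$ subjects. ∎

The product structure of the parameters matters. If the attribution is tied to the judgments, two subjects can have $Q=\mathbf 1[z\notin c]$, which converges uniformly. Even then, the individual subjects remain complex. **Theorems 1(b) and 2(a) hold for arbitrarily tied parameters if $h_z$ is replaced by the largest graph dimension of a subject's judgments.** This follows from the second part of Lemma 1 below. It covers, for example, allocating each sample to the subject with the least loss.

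### A Condition for Dividing at Constant Cost

**Theorem 3.** *Every two-valued class of VC dimension at most one, with any countable label set, has a model with four subjects, $h_z\le2$, and $R_F^*=0$ for every realizable $F$.*

*Proof.* Deferred to the Supplementary Material.

## Conclusion

The number of labels per input does not determine how many simple subjects the data need. Two unrestricted subjects describe any two-valued relation. Yet for $d\ge8$, a model of data dimension $O(d)$ can need a constant fraction of one subject per label. With infinitely many labels and finitely many subjects, the risk gap can be incompatible with uniform generalization.

These results concern distribution-free guarantees, and do not contradict consistency for a fixed distribution. We leave open the sharp trade-off for $2\le d\le7$, and whether Theorem 1(a) extends to infinitely many subjects with finite $w$.

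# Supplementary Material

Throughout, $q$ is a prime. The symbol $o(1)$ refers to $q\to\infty$ with all other numerical parameters fixed, uniformly over the sets and functions under discussion. Expectations over finite sets are uniform unless stated otherwise.

## Tools and the Reduction to Selectors

Let $M:(0,1)\to\mathbb N$. A class of $[0,1]$-valued functions on a finite set is **$M$-bounded** if, for every probability measure $\mu$ and every $\varepsilon$, it has an $\varepsilon$-net in $L^1(\mu)$ of at most $M(\varepsilon)$ functions with values in $[0,1]$. We use four standard facts.

**(F1)** A set system of VC dimension at most $D$ has at most $(ek/D)^D$ traces on $k\ge D\ge1$ points (Sauer 1972). Its dual has VC dimension below $2^{D+1}$ (Assouad 1983). Under any probability measure, a subfamily with pairwise distances above $\varepsilon$ has at most $e(D+1)(2e/\varepsilon)^D$ members (Haussler 1995). In particular, every finite restriction of the dual is $M$-bounded, with $M$ depending only on $D$.

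**(F2)** For $s<t$, call a set of rows of a $[0,1]$-valued matrix *$(s,t)$-shattered* if, for each subset, some column is at most $s$ on that subset and at least $t$ on the rest of the set. Suppose that, for all $s<t$, no $n(s,t)$ rows of a finite matrix are $(s,t)$-shattered. Then the rows, viewed as functions of the column, are $M$-bounded, with $M$ depending only on $n(\cdot,\cdot)$.

To see this, note that $2^n$ shattered columns yield $n$ shattered rows: index the columns by the subsets of $[n]$, and let row $i$ be low exactly on those containing $i$. Rounding thresholds to multiples of $\gamma$ then bounds the fat-shattering dimension $\mathrm{fat}_\gamma$ of the rows. Finally, the $L^2(\mu)$ covering number at radius $\varepsilon$ is at most $(2/\varepsilon)^{C_1\mathrm{fat}_{c_1\varepsilon}}$, for absolute constants $C_1,c_1>0$ (Mendelson and Vershynin 2003).

**(F3)** For an $M$-bounded class and $k$ independent samples, the expected supremum of the absolute difference between empirical and true means is at most
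$$\inf_\varepsilon\Big(2\varepsilon+2\sqrt{2\ln(2M(\varepsilon))/k}\Big).$$
This follows by symmetrization, and it tends to zero as $k\to\infty$.

**(F4)** Let $\Gamma_1,\dots,\Gamma_J:U^2\to[0,1]$ be symmetric kernels on a finite set, and let $\gamma>0$. There is a partition of $U$, with a number of cells bounded in terms of $J$ and $\gamma$, such that
$$\big|\mathbb E_{u,u'}(\Gamma_j-\Pi\Gamma_j\Pi)(u,u')\,a(u)b(u')\big|\le\gamma$$
for all $j$ and all $a,b:U\to[-1,1]$. Here $\Pi$ is the operator that averages over cells (Frieze and Kannan 1999).

Now let $(F_\theta)_{\theta\in V}$ be a finite family of distributions on $Z$. A **selector** is a family $(G_\theta)_{\theta\in V}$ of subsets of $Z$, each with at most one label per input. Its *dimension* is the VC dimension of this family. Its *coverage* is $\mathbb E_\theta F_\theta(G_\theta)$.

**Lemma 1.** *Suppose that every selector of dimension at most $D$ has coverage at most $\rho$. Then every model with $10h_z\le D$ has*
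$$\max_\theta R^*_{F_\theta}\ge1-2w\rho .$$
*The same holds, even with tied parameters, if each subject's judgments have graph dimension at most $D$.*

*Proof.* Take any parameters $\alpha^\theta=(\alpha_g^\theta,\alpha_h^\theta)$, a reference parameter $\alpha_g^{\rm ref}$, and a function $b$ as in Definition 2. For each $\tau$, let $G^\tau_{\rm ref}\subseteq Z$ be the graph of $f(\cdot,\tau;\alpha_g^{\rm ref})$, and put
$$G_\theta^\tau=\{z:Q(z,\tau,(\alpha_g^{\rm ref},\alpha_h^\theta))>0\}\setminus\{z:Q(z,\tau,\alpha^\theta)>0\}.$$
This is the set of $z\notin G^\tau_{\rm ref}$ with $h(z,\tau;\alpha_h^\theta)>0$ and $f(x,\tau;\alpha_g^\theta)=y$. Hence $(G_\theta^\tau)_\theta$ is a selector.

If $h_z\ge1$, this selector has at most $(10e)^{2h_z}<2^{10h_z}$ traces on $10h_z$ points. If $h_z=0$, all its sets are empty. In both cases its dimension is at most $D$. The constant family $G^\tau_{\rm ref}$ is a selector of dimension zero. Since $h$ integrates to one,
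$$1-R_{F_\theta}(\alpha^\theta)=\iint\mathbf 1[f=y]\,h\,dF_\theta\,d\nu\le\int b(\tau)\big(F_\theta(G^\tau_\theta)+F_\theta(G^\tau_{\rm ref})\big)\,d\nu .$$
Average over $\theta$, and optimize over the $\alpha^\theta$ and $b$. For the second statement, use the graphs of $f(\cdot,\tau;\alpha_g^\theta)$ themselves as the selector. ∎

## Proof of Theorem 1

### The Construction

Let $V$ and $U$ be the points and lines of the projective plane over $\mathbb F_q$, so $|V|=|U|=q^2+q+1$. An input is a tuple $x=(u_1,\dots,u_K)\in U^K$. It is *admissible* if its lines are distinct and no three are concurrent. For $\theta\in V$, set
$$c_\theta=\{(x,y):x\text{ admissible},\ \theta\in u_y\}.$$
The class $\mathcal C$ consists of these relations for all $K\ge2$ and all $q$, on disjoint copies of the input sets.

The class is two-valued, and two examples with distinct lines in the same piece are shattered. Three shattered examples would have three distinct lines with a common point. Any point on two of these lines lies on the third, which contradicts shattering. So the VC dimension is two.

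Draw $x$ uniformly from $U^K$. It is admissible with probability $1-o(1)$. For each pair $y\ne y'$, independently choose a uniform point $\theta_{yy'}=\theta_{y'y}$ of $u_y\cap u_{y'}$. Given $u_y$, the points $(\theta_{yy'})_{y'\ne y}$ are independent and uniform on $u_y$.

From now on, $(y,y')$ is a uniform pair of distinct labels. For large $q$, let $F_\theta$ be the law of $(x,y)$ given that $x$ is admissible and $\theta_{yy'}=\theta$. It is supported on $c_\theta$, and each input has two equally likely labels. Let $\mathcal F$ consist of all these distributions. By symmetry, $\theta_{yy'}$ is uniform given admissibility. Hence, for every function $A$,
$$\mathbb E_\theta\,\mathbb E_{z\sim F_\theta}A(z,\theta)=\mathbb E\big[A((x,y),\theta_{yy'})\mid x\text{ admissible}\big].\tag{1}$$

### Simple Rules Cannot Avoid Conflicts

The next proof replaces functions by a bounded number of types, as in Lovász and Szegedy (2010). It then decorrelates the types by conditioning, as in Montanari (2008) and Raghavendra and Tan (2012).

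**Lemma 2.** *Fix $M$ and $\delta>0$. For all large $K$, and then all large $q$, the following holds. Let $t_{x,y}:u_y\to[0,1]$, for $x\in U^K$ and $y\in[K]$, satisfy:*

*(i) for each line $u$, the class $\{t_{x,y}:u_y=u\}$ is $M$-bounded;*

*(ii) $t_{x,y}\,t_{x,y'}=0$ on $u_y\cap u_{y'}$ whenever $y\ne y'$.*

*Then $\rho:=\mathbb E\,t_{x,y}(\theta_{yy'})\le\delta$.*

*Proof.* Fix $\varepsilon>0$ and put $J=M(\varepsilon)$. For each line $u$, take an $\varepsilon$-net $g_{u,1},\dots,g_{u,J}$ for the class in (i), under the uniform measure on $u$. Extend these functions by zero to $V$. Choose $\sigma_y=(u_y,j(x,y))$ so that $g_{\sigma_y}$ is within $\varepsilon$ of $t_{x,y}$. Put
$$\tilde\rho=\mathbb E\sum_\theta g_{\sigma_y}(\theta)/(q+1).$$

Given $u_y=u$, apply (F3) to the sample $(\theta_{yy'})_{y'\ne y}$ and to all functions $t$ and $|t-g_{u,j}|$, with $t$ in the class (i). These form a $(J+1)M$-bounded class. For large $K$ we obtain
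$$\rho\le\tilde\rho+2\varepsilon,\qquad\mathbb E\,|t_{x,y}-g_{\sigma_y}|(\theta_{yy'})\le2\varepsilon .$$
For $\sigma=(u,j)$ and $\sigma'=(u',j')$, define
$$\Gamma(\sigma,\sigma')=\mathbf 1[u\ne u']\sum_\theta g_\sigma(\theta)g_{\sigma'}(\theta)\in[0,1].$$
By (ii) and the preceding approximation,
$$\mathbb E\,\Gamma(\sigma_y,\sigma_{y'})\le4\varepsilon.\tag{2}$$

We now bound this expectation from below. Put $\sigma_1,\dots,\sigma_K$ in uniformly random order. The sequence becomes exchangeable, and its lines remain independent and uniform. The conditional entropies $H_i=H(\sigma_{i+1}\mid\sigma_1,\dots,\sigma_i)$ are nonincreasing, and
$$H_0\le\ln|U|+\ln J,\qquad\sum_{i=0}^{K-1}H_i\ge K\ln|U|.$$
With $k=\lfloor K/2\rfloor$, it follows that $H_k\ge\ln|U|-\ln J$. Hence, for some $i<k$ and $W=(\sigma_1,\dots,\sigma_i)$,
$$I(\sigma_{i+1};\sigma_{i+2}\mid W)=H_i-H_{i+1}\le2\ln J/k .$$
Let $\sigma,\sigma'$ be conditionally independent copies of $\sigma_{i+1}$ given $W$. By Pinsker's inequality, their joint law is within $\sqrt{\ln J/k}$ of that of $(\sigma_{i+1},\sigma_{i+2})$ in total variation.

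Each joint value of $W$ and the line $u$ of $\sigma$ has probability at most $|U|^{-i-1}$. Also, $W$ takes at most $(J|U|)^i$ values. So $\sigma$ and $\sigma'$ have the same line with probability
$$\sum_{W,u}p(W,u)\,p(u\mid W)\le J^i/|U|.$$
By Cauchy–Schwarz and $(q+1)^2\ge|V|$,
$$\mathbb E\,\Gamma(\sigma,\sigma')\ge\mathbb E\sum_\theta\big(\mathbb E[g_\sigma(\theta)\mid W]\big)^2-\frac{(q+1)J^K}{|U|}\ge\tilde\rho^2-o(1).$$
Together with (2), this gives $\tilde\rho^2\le4\varepsilon+\sqrt{\ln J/k}+o(1)$. For large $K$ and then large $q$, we conclude that $\rho\le\sqrt{6\varepsilon}+2\varepsilon$. Choose $\varepsilon$ small. ∎

### Proof of Part (b)

Given a selector of dimension at most $10h_z$, put $t_{x,y}(\theta)=\mathbf 1[(x,y)\in G_\theta]$. Condition (i) holds by (F1). Condition (ii) holds because $G_\theta$ has at most one label per input. By (1) and Lemma 2, for every $\delta>0$ there are $K$ and $q$ for which all such selectors have coverage at most $2\delta$. Lemma 1 gives $\sup_{F\in\mathcal F}R_F^*\ge1-4w\delta$. Let $\delta\to0$. ∎

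### Proof of Part (a)

**Step 1: generalization bounds shattering.** Let $\hat\nu$ be the empirical distribution of the $m$ sampled subjects. Since $T$ is finite and $\bar Q\le1$,
$$\sup_\alpha\Big|R_{emp}(\alpha)-\frac1l\sum_i\bar Q(z_i,\alpha)\Big|\le\max_\tau\Big|\frac{\hat\nu(\tau)}{\nu(\tau)}-1\Big|.\tag{3}$$
The right side tends to zero in probability and does not depend on $F$.

Fix $0\le s<t\le1$. Suppose that the matrix $\bar Q(z,\alpha)$ has arbitrarily large $(s,t)$-shattered sets of rows, each contained in a relation of $\mathcal C$. Given $l$, let $F$ be uniform on such a set of size at least $2l/(t-s)$. For every sample, some $\alpha$ has $\bar Q\le s$ on the sample and $\bar Q\ge t$ on the rest of the set. Its risk exceeds its sample mean by at least $(t-s)/2$. By (3), this contradicts uniform generalization. So these shattered sets have size less than some $n(s,t)$.

For a fixed line $u$, all examples $(x,y)$ with $x$ admissible and $u_y=u$ lie in $c_\theta$, for any $\theta\in u$. By (F2), the functions $\alpha\mapsto\bar Q(z,\alpha)$ indexed by these examples are $M$-bounded on every finite set of parameters. Here $M$ depends only on the model.

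**Step 2: a frequently used posterior.** Suppose that $\sup_{F\in\mathcal F}R_F^*<1/2-4\gamma$, with $\gamma>0$. Take $K$ large, and then $q$ large. For each $\theta$, choose $(\alpha_g^\theta,\alpha_h^\theta)$ with risk at most $1/2-4\gamma$ under $F_\theta$. Let $p_{z,\theta}$ be the distribution $\nu(\tau)h(z,\tau;\alpha_h^\theta)$ on $T$, and put
$$a(z;\theta,\theta')=1-\bar Q\big(z,(\alpha_g^\theta,\alpha_h^{\theta'})\big)=p_{z,\theta'}\{\tau:f(x,\tau;\alpha_g^\theta)=y\}.$$
Write $z=(x,y)$. By (1), given admissibility, $a(z;\theta_{yy'},\theta_{yy'})\ge1/2+3\gamma$ with probability at least $2\gamma$.

Partition the distributions on $T$ into $n_0$ cells of total variation diameter at most $\gamma$. The number $n_0$ depends only on $|T|$ and $\gamma$. For some cell $\kappa$, the event
$$\mathcal E(y,y')=\big\{x\text{ admissible},\ \ a(z;\theta_{yy'},\theta_{yy'})\ge\tfrac12+3\gamma,\ \ p_{z,\theta_{yy'}}\in\kappa\big\}$$
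has probability at least $\gamma/n_0$. For uniform distinct labels $y,y',y''$, Cauchy–Schwarz gives
$$\Pr\big(\mathcal E(y,y')\cap\mathcal E(y,y'')\big)\ge\frac{\gamma^2}{n_0^2}-\frac1{K-1}\ge\frac{\gamma^2}{2n_0^2}.\tag{4}$$
Fix $y''$ and $u_{y''}=u^*$ so that the conditional probability is still at least $\gamma^2/(2n_0^2)$. The other $K-1$ lines remain independent and uniform.

**Step 3: applying Lemma 2.** For $y\ne y''$ and admissible $x$, let $\theta^*$ be the point $u_y\cap u^*$. If $p_{z,\theta^*}\in\kappa$, define
$$t_{x,y}(\theta)=\max\{0,\ a(z;\theta,\theta^*)-\tfrac12-\gamma\}.$$
In all other cases put $t_{x,y}=0$.

The point $\theta^*$ depends only on $u_y$, so Step 1 gives condition (i) with $M+1$. If (ii) failed, two distributions in $\kappa$ would give mass above $1/2+\gamma$ to two disjoint sets of subjects. This is impossible, because the distributions are within $\gamma$ of each other.

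On the event in (4), we have $a(z;\theta_{yy'},\theta^*)\ge1/2+2\gamma$. Therefore
$$\mathbb E\,t_{x,y}(\theta_{yy'})\ge\gamma^3/(2n_0^2).$$
This contradicts Lemma 2 for the remaining $K-1$ lines.

**Step 4: the value $1/2$ is attained.** Take two equally likely subjects, $h\equiv1$ and $\Lambda_g=\mathcal C$. Subject $\tau\in\{1,2\}$ outputs the $\tau$-th smallest element of $c(x)$, and abstains if there is none. Then $\bar Q(z,c)=1-\frac12\mathbf 1[z\in c]$. By (3) and the VC theorem, the model generalizes uniformly. It has $R_F^*=1/2$ for every realizable $F$. ∎

## Proof of Theorem 2

### The Construction

Fix $K$ and $d\ge8$. Put $n=\lfloor d/8\rfloor$ and $V=\mathbb F_q^d$. A *test* is a pair of linear equations, written $u=(P,v)\in U=\mathbb F_q^{2\times d}\times\mathbb F_q^2$. Its solution set is $A_u=\{\theta:P\theta=v\}$, and its weight function is $\omega_u=q^2\mathbf 1_{A_u}$. For a uniform test,
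$$\mathbb E_u\,\omega_u(\theta)=1,\qquad\mathbb E_u\,\omega_u(\theta)\omega_u(\theta')=1+(q^2-1)\mathbf 1[\theta=\theta'].\tag{5}$$

An input is a tuple $x=(u_1,\dots,u_K)\in U^K$. It is *admissible* if every test has rank two and no three tests have a common solution. Set
$$c_\theta=\{(x,y):x\text{ admissible},\ \theta\in A_{u_y}\}.$$
Take these relations for all $q$, on disjoint input sets. The class is two-valued. Any $k$ shattered examples give a strictly decreasing chain $A_1\supsetneq A_1\cap A_2\supsetneq\cdots$ of $k$ nonempty proper affine subspaces. So the VC dimension is at most $d$.

A *random input* is generated as follows. Draw a uniform *frame* $S\in\mathbb F_q^{5\times d}$. Independently draw uniform *seeds* $\lambda_y=(L_y,v_y)\in\mathbb F_q^{2\times5}\times\mathbb F_q^2$ for $y\in[K]$. Put $u_y=(L_yS,v_y)$. Five rows are used for two reasons.

- Any two of the tests are within $o(1)$ of independent uniform tests in total variation. Indeed, their stacked $4\times5$ seed matrix has rank four with probability $1-o(1)$.
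- Any three of the tests have a common solution with probability at most $1/q$. Indeed, their six right-hand sides must lie in a space of dimension at most five.

Thus a random input is admissible with probability $1-o(1)$.

Let $y$ be uniform. For large $q$, let $F_\theta$ be the law of $(x,y)$ given $(x,y)\in c_\theta$. Translating all solution sets by the same vector preserves admissibility and the law of $x$. So the conditioning event has probability $q^{-2}\Pr(x\text{ admissible})$ for every $\theta$. For a selector, write
$$G^*_{x,y}=\{\theta\in A_{u_y}:(x,y)\in G_\theta\}.$$
Its coverage is then
$$\rho=\mathbb E\big[\,|G^*_{x,y}|/|A_{u_y}|\ \big|\ x\text{ admissible}\big].\tag{6}$$

### Replacing Sparse Sets by Bounded Functions

No point solves three tests of an admissible input. We therefore cannot find many conflicting labels by looking at a single point. The next lemma replaces subsets of the solution sets by bounded functions on all of $V$, for which this becomes possible. It follows the dense model principle of Green and Tao (2008) and Conlon, Fox and Zhao (2015). We prove the version that we need.

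**Lemma 3.** *Fix $J$. Let $N_{u,j}\subseteq A_u$ for $u\in U$ and $j\in[J]$, and put $\psi_{u,j}=q^2\mathbf 1_{N_{u,j}}$. There are functions $\phi_{u,j}:V\to[0,1]$ such that, for $1\le k\le2n$ and independent uniform tests $u_1,\dots,u_k$,*
$$\mathbb E_{u_1,\dots,u_k}\max_{j_1,\dots,j_k}\Big|\mathbb E_\theta\prod_{i=1}^k\psi_{u_i,j_i}(\theta)-\mathbb E_\theta\prod_{i=1}^k\phi_{u_i,j_i}(\theta)\Big|=o(1).$$

*Proof.* Let $\Gamma_j(u,u')=\mathbb E_\theta\,\psi_{u,j}\psi_{u',j}$ and $\Gamma_j'=\min\{\Gamma_j,1\}$. The kernel $\Gamma_j$ is dominated by $\mathbb E_\theta\,\omega_u\omega_{u'}$. By (5), the latter has mean one and variance at most $q^{4-d}$. Hence $\|\Gamma_j-\Gamma_j'\|_2=o(1)$.

Fix $\gamma>0$ and apply (F4) to the kernels $\Gamma_j'$. We treat each $j$ separately and drop the index. Put $H=\Gamma'-\Pi\Gamma'\Pi$, so $|H|\le1$. By orthogonality,
$$\|H\|_2^2=\langle H,\Gamma'\rangle=\langle H,\Gamma\rangle+o(1).$$
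Write $u\ni\theta$ for a uniform test solved by $\theta$. Two applications of Cauchy–Schwarz give
$$\begin{aligned}\langle H,\Gamma\rangle&=\mathbb E_\theta\,\mathbb E_{u,u'\ni\theta}\,\mathbf 1_{N_u}(\theta)\mathbf 1_{N_{u'}}(\theta)H(u,u')\\&\le\Big(\mathbb E_\theta\,\mathbb E_{u_1,\dots,u_4\ni\theta}\,H(u_1,u_2)H(u_2,u_3)H(u_3,u_4)H(u_4,u_1)\Big)^{1/4}.\end{aligned}$$
Here $u_i=(P_i,P_i\theta)$, with the $P_i$ and $\theta$ independent and uniform. Since $d\ge8$, the stacked matrix has rank eight with probability $1-o(1)$. So the four tests are within $o(1)$ of independent uniform tests. For independent tests, fix $u_3,u_4$ and apply (F4) to bound the expectation by $\gamma$. Consequently,
$$\|H\|_2\le\gamma^{1/8}+o(1).$$

For a function $\Delta$ on $U\times V$, put $\Sigma_\Delta(\theta,\theta')=\mathbb E_u\,\Delta_u(\theta)\Delta_u(\theta')$. The quantity $\|\Sigma_\Delta\|_2^{1/2}$ is the Schatten 4-norm of the operator with kernel $\Delta$. It satisfies the triangle inequality and is at most $\|\Delta\|_2$. Also, $\|\Sigma_\Delta\|_2$ equals the $L^2$ norm of the Gram kernel $\mathbb E_\theta\,\Delta_u\Delta_{u'}$.

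The Gram kernel of $\psi-\Pi\psi$ is $(\mathrm{Id}-\Pi)\Gamma(\mathrm{Id}-\Pi)$. It differs by $o(1)$ in $L^2$ from $(\mathrm{Id}-\Pi)H(\mathrm{Id}-\Pi)$, so its norm is at most $\|H\|_2+o(1)$.

Define $\phi=\min\{\Pi\psi,1\}$. Then $0\le\Pi\psi-\phi\le|\Pi(\omega-1)|$. By (5), the operator with kernel $\omega-1$ has squared operator norm at most $q^{2-d}$. Since $\Pi$ has bounded rank, $\|\Pi(\omega-1)\|_2=o(1)$. Combining these estimates,
$$\xi:=\max_j\|\Sigma_{\psi_{\cdot,j}-\phi_{\cdot,j}}\|_2\le\gamma^{1/8}+o(1).$$

Fix $j_1,\dots,j_k$ and replace $\psi$ by $\phi$ one factor at a time. Each resulting term has one factor $\Delta=\psi-\phi$ and $k-1$ factors $\chi_i$, each a $\psi$ or a $\phi$. By independence of the tests, its mean square is $\mathbb E_{\theta,\theta'}\Sigma_\Delta\prod_i\Sigma_{\chi_i}$. By (5), each $\Sigma_{\chi_i}$ lies in $[0,1]$ off the diagonal and in $[0,q^2]$ on it. The mean square is therefore at most
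$$\xi\,(1+q^{4(k-1)-d})^{1/2}\le2\xi.$$
Summing over the terms and the indices bounds the expectation in the lemma by $2nJ^{2n}\sqrt{2\xi}$. Since $\gamma$ was arbitrary, the lemma follows. ∎

### A Configuration That Forces Large Dimension

**Lemma 4.** *Let $I$ be a set of $r\ge2$ labels. Suppose that there are inputs $x_B^s$, for $s\in[n]$ and $B\subseteq I$, and a selector $(G_{\mathbf e})$ indexed by the $n$-tuples $\mathbf e=(e_1,\dots,e_n)$ of two-element subsets of $I$, such that*
$$B\cap e_s=\{y\}\quad\Longrightarrow\quad(x_B^s,y)\in G_{\mathbf e}.\tag{7}$$
*If the selector has dimension at most $D$, then $r\le2^{10+16D/n}$.*

*Proof.* Let $B$ contain each element of $I$ independently with probability $1/4$. The set $G_{\mathbf e}$ has at most one label at $x_B^s$. So we can write $e_s=\{a_s,b_s\}$ with
$$\Pr\big((x_B^s,a_s)\notin G_{\mathbf e}\mid B\supseteq e_s\big)\ge1/2.$$
Some vector $\mathbf a$ is shared by at least $\binom r2^n/r^n=((r-1)/2)^n$ tuples $\mathbf e$. Keep only those tuples. They have distinct vectors $\mathbf b$.

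Let $\mu$ be the law of $(x_B^s,a_s)$, where $s$ is uniform and $B$ is conditioned to contain $a_s$. Given $s$, the event that $G_{\mathbf e}$ misses this example has probability at least $1/8$. By (7), this event implies $b_s\in B$. If $b_s\ne b_s'$, the events for $\mathbf e$ and $\mathbf e'$ overlap with probability at most $1/16$. They therefore differ with probability at least $1/8$.

A Hamming ball of radius $n/2$ in $I^n$ has at most $2^nr^{n/2}$ elements. A greedy choice gives at least $(\sqrt r/8)^n$ of the vectors $\mathbf b$, pairwise differing in more than $n/2$ coordinates. The corresponding sets $G_{\mathbf e}$ have pairwise $\mu$-distances above $1/16$. By (F1),
$$(\sqrt r/8)^n\le e(D+1)(32e)^D\le2^{8D+2}.$$
This gives the stated bound on $r$. ∎

### Finding the Configuration

**Lemma 5.** *Fix $D$. For all large $q$, every selector of dimension at most $D$ has coverage at most $2^{11+16D/n}/K$.*

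*Proof.* Put $r=\lfloor2^{10+16D/n}\rfloor+1$. If the lemma fails, then for arbitrarily large $q$ some selector of dimension at most $D$ has coverage $\rho\ge(r+1)/K$. We find the configuration (7) with this $r$, contradicting Lemma 4. Set
$$\eta=2^{-Kn-1},\qquad\varepsilon=\eta/(nK2^{K+3}).$$

**Step 1: types.** By (F1), there are $J=J(D,\varepsilon)$, sets $N_{u,1},\dots,N_{u,J}\subseteq A_u$, and indices $j(x,y)$ such that
$$|G^*_{x,y}\,\triangle\,N_{u_y,j(x,y)}|\le\varepsilon|A_{u_y}|.\tag{8}$$
Apply Lemma 3. Abbreviate $\psi_{u_y,j(x,y)}$ and $\phi_{u_y,j(x,y)}$ by $\psi_{x,y}$ and $\phi_{x,y}$. For admissible $x$, both have mean in $[0,1]$. So (6), (8) and the case $k=1$ of Lemma 3 give
$$\mathbb E_{x,\theta}\sum_{y=1}^K\phi_{x,y}(\theta)\ge K(\rho-\varepsilon)-o(1)\ge r.$$

**Step 2: many labels that conflict in pairs.** For $p_1,\dots,p_K\in[0,1]$,
$$\sum_{|I|=r}\prod_{y\in I}p_y\ge\sum_yp_y-r+1.$$
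Indeed, both sides are multilinear, and the inequality holds on $\{0,1\}^K$. Hence some fixed set $I$ of $r$ labels has $\mathbb E_{x,\theta}\prod_{y\in I}\phi_{x,y}(\theta)\ge2^{-K}$.

Draw independent random inputs $x^1,\dots,x^n$. By Jensen's inequality, the random variable
$$\mathbb E_\theta\prod_{s=1}^n\prod_{y\in I}\phi_{x^s,y}(\theta)\in[0,1]$$
has mean at least $2^{-Kn}=2\eta$. It is therefore at least $\eta$ with probability at least $\eta$. Deleting factors can only increase it.

For each tuple $\mathbf e$ of pairs from $I$, the $2n$ tests that it specifies are within $o(1)$ of independent uniform tests. Apply Lemma 3 with $k=2n$, Markov's inequality, and a union bound over $\mathbf e$. With probability at least $\eta/2$,
$$\mathbb E_\theta\prod_{s=1}^n\prod_{y\in e_s}\psi_{x^s,y}(\theta)\ge\eta/2\quad\text{for every }\mathbf e.\tag{9}$$

**Step 3: many inputs with the same types.** There is a table $(j_y^s)$ such that the event
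$$\mathcal E=\{(9)\text{ holds, and }j(x^s,y)=j_y^s\text{ for all }s,y\}$$
has probability at least $p=\eta/(2J^{nK})$.

Draw the $n$ frames once, and draw two independent copies, numbered $0$ and $1$, of each of the $nK$ seeds. We use the standard box inequality (Erdős 1964), obtained by one application of Cauchy–Schwarz per seed. After averaging over the frames by Jensen's inequality, it shows that all $2^{nK}$ choices of copies lie in $\mathcal E$ with probability at least $p^{2^{nK}}$. This bound does not depend on $q$.

For $B\subseteq I$, let $x_B^s$ be the input in frame $s$ that uses copy $1$ at the labels in $B$ and copy $0$ elsewhere. Let $u_y^s$ be the test from copy $1$. For a tuple $\mathbf e$, put
$$\Omega_{\mathbf e}=\prod_{s=1}^n\prod_{y\in e_s}\omega_{u_y^s}.$$

**Step 4: the approximation errors have little weight.** Fix $\mathbf e$, $s$ and $B$ with $e_s=\{y,y'\}$ and $B\cap e_s=\{y\}$. Define the error set
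$$W_{s,B,y}=N_{u_y^s,\,j(x_B^s,y)}\setminus G^*_{x_B^s,y}.$$
We claim that, with probability $1-o(1)$ and without conditioning on $\mathcal E$,
$$\zeta:=\mathbb E_\theta\,\mathbf 1_{W_{s,B,y}}(\theta)\,\Omega_{\mathbf e}(\theta)\le2\varepsilon.\tag{10}$$

Condition on the frame $S$ with index $s$ and on the seeds used by $x_B^s$. With probability $1-o(1)$, the frame has rank five and $u_y^s$ has rank two. The error set is now fixed. By (8), its density in $V$ is at most $\varepsilon q^{-2}$, and $\omega_{u_y^s}=q^2$ on it.

Since $y'\notin B$, the seed of $u'=u_{y'}^s$ is still uniform. Thus
$$\mathbb E\,\omega_{u'}(\theta)=1,\qquad\mathbb E\,\omega_{u'}(\theta)\omega_{u'}(\theta')=1+(q^2-1)\mathbf 1[S\theta=S\theta'].$$
At a cost of $o(1)$ in total variation, replace the $2n-2$ tests from the other frames by independent uniform tests. By (5), $\zeta$ then has mean at most $\varepsilon$ and variance at most
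$$q^4\cdot q^{-2}\big(q^2q^{-5}+q^{4n-2}q^{-d}\big)=q^{-1}+q^{4n-d}=o(1).$$
Chebyshev's inequality proves the claim.

**Step 5: choosing the points.** The number of triples $(\mathbf e,s,B)$ does not depend on $q$. So, for large $q$, some outcome satisfies both the event of Step 3 and every instance of (10). Fix this outcome, and put $N_y^s=N_{u_y^s,j_y^s}$. Since all choices of copies have the same types,
$$W_{s,B,y}=N_y^s\setminus G^*_{x_B^s,y}.$$

Fix $\mathbf e$, and weight $V$ by $\Omega_{\mathbf e}$. Apply (9) with copy $1$ everywhere. It shows that $\bigcap_s\bigcap_{y\in e_s}N_y^s$ has weight at least $\eta/2$. At most $n2^K$ error sets are relevant to $\mathbf e$. By (10), their total weight is at most $n2^{K+1}\varepsilon<\eta/2$.

Choose $\theta_{\mathbf e}$ in the intersection and outside these error sets. Whenever $B\cap e_s=\{y\}$, we have $\theta_{\mathbf e}\in G^*_{x_B^s,y}$. So the sets $G_{\theta_{\mathbf e}}$ satisfy (7), which contradicts Lemma 4. ∎

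### Proof of Part (a)

We may assume that $h_z$ and $w$ are finite. Apply Lemmas 1 and 5 with $D=10h_z$. Since $n\ge d/16$,
$$\sup_{F\text{ realizable}}R_F^*\ge1-2^{12}\,w\,2^{2560h_z/d}/K.\qquad∎$$

### Proof of Part (b)

Partition $[K]$ into $\lceil K/r\rceil$ blocks $Y_i$ of size at most $r$. Use $N=2\lceil K/r\rceil\le4K/r$ equally likely subjects $(i,k)$, with $k\in\{1,2\}$. Let $\Lambda_g=\Lambda_h=\mathcal C$, and put $w_1=\min\{w_0,N\}$.

With judgment parameter $c$, subject $(i,k)$ outputs the $k$-th smallest element of $c(x)\cap Y_i$. If there is none, it outputs a fixed label.

With attribution parameter $c'$, an example $(x,y)$ with $y\in Y_i$ *favors* $(i,2)$ if $y$ is the second smallest element of $c'(x)\cap Y_i$. Otherwise it favors $(i,1)$. Let $h=w_1$ on the favored subject, and $h=(N-w_1)/(N-1)\le1$ on the others. Then $h$ has mean one, and $w\le w_0$.

If $F(c)=1$ and $c'=c$, the favored subject is always correct. Hence
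$$R_F^*\le1-w_1/N\le\max\{0,\ 1-w_0r/(4K)\}.$$

For a fixed subject $(i,k)$, the value of $Q$ at $z$ is determined by $z$, $c(x)\cap Y_i$ and $c'(x)\cap Y_i$. On $l\ge d$ examples, these depend on the traces of $c$ and $c'$ on at most $lr$ points. By (F1), there are at most $(elr/d)^{2d}$ vectors of values. Each has at most three level sets $\{Q>\beta\}$ with $\beta\ge0$. Shattering therefore requires $2^l\le3(elr/d)^{2d}$, which gives $l=O(d\log(2r))$. ∎

## Proof of Theorem 3

Fix $c_0\in\mathcal C$ and an input $x$. Form a graph on $Y\setminus c_0(x)$ by joining $y$ and $y'$ whenever $c(x)=\{y,y'\}$ for some $c\in\mathcal C$.

If both ends of an edge $\{y,y'\}$ had other neighbors, then $(x,y)$ and $(x,y')$ would be shattered, with $c_0$ giving the empty trace. So every edge has an end of degree one, and the graph is a disjoint union of stars. Color it properly with colors $1$ and $2$. Give the labels in $c_0(x)$ distinct colors from $\{3,4\}$.

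Doing this for every $x$ gives a map $\chi:Z\to[4]$. Every $c\in\mathcal C$ has at most one label of each color at each input.

Use four equally likely subjects and the single attribution $h(z,\tau)=4\cdot\mathbf 1[\chi(z)=\tau]$. With parameter $c$, subject $\tau$ outputs the label of color $\tau$ in $c(x)$, and abstains if there is none. Then
$$Q(z,\tau,c)=4\cdot\mathbf 1[\chi(z)=\tau,\ z\notin c].$$
The risk is zero whenever $F(c)=1$. For each $\tau$, the level sets of $Q$ consist of a family of VC dimension at most one, together with the empty set. Hence $h_z\le2$. ∎
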